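\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\newtheorem{Algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\def\cA{\mathcal A}\def\cE{\mathcal E}\def\cF{\mathcal F}\def\cT{\mathcal T}\def\cX{\mathcal X}
\def\sE{\mathbb E}\def\sN{\mathbb N}\def\sP{\mathbb P}\def\sR{\mathbb R}
\def\d{\mathrm d}\def\sfA{\mathsf A}\def\sfB{\mathsf B}\def\sfp{\mathsf p}\def\sfd{\mathsf d}
\DeclareMathOperator{\Reg}{Reg}\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\KL}{KL}

\title{Policy Gradient without Exploration for Online Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

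\begin{document}

\begin{abstract}
A pricing rule that trusts its least-squares demand estimate can stop learning at a wrong price. The usual remedy is to force price experiments. This paper shows that a gradient step with a learning rate of order $1/t$ makes them unnecessary. The response model is linear in its parameter and otherwise arbitrary and smooth, and the true reward satisfies a Polyak--\L ojasiewicz inequality. For every feature distribution and a Hilbert space of actions, model-based policy gradient has expected regret $T^{1/2+o(1)}$, provided the estimator carries a random error of size $t^{-k}$, where $k$ can be as large as one likes. For a single price, the fully deterministic algorithm has regret $O(\sqrt T\ln^{9/2}T)$. No exploration policy, covariate diversity or identifiability is assumed. With a constant learning rate the regret can be linear. The proofs show that a vanishing learning rate gives poorly informed states a positive Lyapunov exponent.
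\end{abstract}

\maketitle

\section{Problem formulation}

A model-based learner fits a model to past responses and acts as if the fit were correct. Its actions may then settle too quickly to reveal that the fit is wrong. This is called incomplete learning. It occurs with positive probability for greedy least-squares rules in the simplest control and pricing models \cite{LR,dBZ,KZ18}.

Szpruch, Treetanthiploet and Zhang \cite{STZ} replace the greedy maximization by one policy gradient step, in order to save computation. To secure learning, their $\epsilon$-policy gradient algorithm occasionally plays a known exploration policy whose information matrix is positive definite. The gradient step thus exploits, and a separate device explores. This paper asks whether the second ingredient is needed:

\medskip
\emph{Can the gradient step itself generate the information that it needs, at the optimal rate?}
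\medskip

We prove that it can, if the constant learning rate of \cite{STZ} is replaced by the classical rate of order $1/t$.

\subsection*{Motivating example}
A seller posts a price $p$ and observes a demand with mean $\theta_1+\theta_2p$. If the prices converge quickly, the data determine the demand at the limiting price but not the slope $\theta_2$, so the seller cannot tell whether that price is optimal. The best possible regret has order $\sqrt T$ \cite{BR,KZ14}. Known policies approach it by deliberately spreading the prices by about $t^{-1/4}$ at time $t$ \cite{dBZ,KZ14}. A seller who must justify each quotation, such as an insurer, may be unwilling to do so. We study a seller who only ever moves the price slightly in the direction that the fitted model recommends.

\subsection*{Problem formulation}
Let $\cX$ be a measurable feature space and $\cA$ a separable Hilbert space of actions. In round $t\in\sN$ the agent sees a feature $x_t$, drawn independently of the past from an unknown law $\mu$. She chooses $a_t\in\cA$ and observes the real response
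\[
y_t=\psi(x_t,a_t)^\top\theta^\star+\xi_t .
\]
The map $\psi:\cX\times\cA\to\sR^d$ is known, $\theta^\star$ is unknown, and $\xi_t$ is centred noise. She earns $r_0(x_t,a_t)+g(x_t,a_t)y_t$ for known functions $r_0$ and $g$. In pricing, $g$ is the margin per unit sold. Define
\[
\bar r_\theta=r_0+g\,\psi^\top\theta,\qquad
\Reg(T)=\sum_{t=1}^T\Big(\sup_{a\in\cA}\bar r_{\theta^\star}(x_t,a)-\bar r_{\theta^\star}(x_t,a_t)\Big).
\]

\subsection*{Our work}
We analyze the algorithm of \cite{STZ} with the quadratic loss and with exploration probability zero.
\begin{itemize}
\item For general $\cX$, $\mu$, $\cA$ and $\psi$, learning rates $\eta/(t+t_0)$ give regret $T^{1/2+o(1)}$ (Theorem \ref{thm:general}). A perturbation of the estimator of any polynomially small size, for instance $t^{-100}$, is used to break exact symmetries.
\item For a single price no perturbation is needed, binary responses are allowed, and the regret is $O(\sqrt T\ln^{9/2}T)$ (Theorem \ref{thm:scalar}).
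\item A constant learning rate can give linear regret on an instance covered by both results (Theorem \ref{thm:constant}).
\end{itemize}
The exponent $1/2$ is the optimal one for online pricing. It is obtained for every $\eta$ above a fixed threshold, so the amount of price dispersion does not have to be tuned.

\subsection*{Our approaches and most related works}

\subsubsection*{Learning without exploration}
Earlier guarantees for greedy rules usually draw their information from an outside source. Examples are diverse or randomly perturbed contexts \cite{BBK,KMRWW} and the price variation caused by finite inventories \cite{dBZ15}. Without such a source, greedy rules fail in broad classes of structured bandits \cite{SXZ}. Closest in aim is \cite{KZ18}, which improves the accuracy of certainty-equivalence control with one unknown parameter by limiting the memory of the estimator. The plain policy optimization method of \cite{ALRMS} uses randomized policies on a finite action set. Here the policies are deterministic, all data are kept, and $\mu$ may be a point mass. We know of no earlier sublinear regret bound for model-based policy gradient with a general map $\psi$ and neither exploration nor an excitation condition.

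\subsubsection*{Products of random matrices}
The following heuristic explains the result and is not used in the proofs. Let $m$ be the standard error of the estimated gradient $z$. Moving the price by $q$ from its past level makes each new response change $z$ by about $m^2q\,\xi_t$. The algorithm in turn changes $q$ by $\eta_tz$. Hence
\[
\ddot q\approx\eta_tm^2\,q\,\xi_t .
\]
This is a Schr\"odinger equation with a white-noise potential. Its solutions grow at the rate $(\eta_tm^2)^{2/3}$ \cite{Hal,PW}, whereas concavity of the reward damps them at the rate $\eta_t$. Growth wins when $m^2\gg\sqrt{\eta_t}$. The price then moves until the data have reduced $m^2$ to the order $\sqrt{\eta_t}\asymp t^{-1/2}$.

For a single price we make this exact with a Lyapunov function. In general the unstable directions are mixed with stable ones, and we compare coupled runs, as is done for saddle points in \cite{JGNKJ}. The required growth estimate for random symplectic matrices adapts the invariant-measure criterion of Furstenberg \cite{Fur}, in the entropy form of Ledrappier \cite{Led}. It is made uniform by a Cayley--Hamilton argument as in \cite{Boc,Mor}.

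\subsection*{Notation}
We write $|\cdot|$ for the norm of a vector and for the Hilbert--Schmidt norm of a linear map, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the norm of $L^p(\mu)$. Also $|v|_V^2=v^\top Vv$, $\psi_t=\psi(x_t,a_t)$, and $\cF_t$ is the history up to the end of round $t$. Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the instance (including $d$) and on the inputs of the algorithm. They do not depend on $t$, $T$ or $x$.

\section{Main results}

\subsection{Response model and reward}

\begin{Assumption}\label{H:smooth}
The functions $\psi,g,r_0$ are jointly measurable, and $\inf g>0$. Both $\psi$ and $g$ are $C^2$ in $a$, and are bounded on $\cX\times\cA$ together with their first two derivatives in $a$. The gradient $\nabla_ar_0$ is Lipschitz in $a$, uniformly in $x$.
\end{Assumption}

Thus $\nabla_a\bar r_\theta=\nabla_ar_0+G\theta$, where $G(x,a)\coloneqq\nabla_a(g\psi^\top)(x,a):\sR^d\to\cA$ is bounded and Lipschitz in $a$.

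\begin{Assumption}\label{H:PL}
There is $\gamma>0$ such that for all $(x,a)$,
\[
\sup_{a'\in\cA}\bar r_{\theta^\star}(x,a')-\bar r_{\theta^\star}(x,a)\le\frac1{2\gamma}|\nabla_a\bar r_{\theta^\star}(x,a)|^2 .
\]
For the initial policy $\phi_0$, the left-hand side at $a=\phi_0(x)$ is bounded in $x$.
\end{Assumption}

This is the Polyak--\L ojasiewicz inequality used in \cite{STZ}. It concerns only the true reward. The fitted rewards may have many local maxima.

\begin{Remark}
In \cite{STZ} the reward is also assumed bounded on $\cX\times\cA$. We omit this because it would force $\bar r_{\theta^\star}(x,\cdot)$ to be constant. Indeed, a bounded function $f$ with an $L$-Lipschitz gradient satisfies $|\nabla f|^2\le2L(f-\inf f)$. Along a minimizing sequence, the inequality in (H.\ref{H:PL}) then gives $\sup f=\inf f$.
\end{Remark}

\begin{Example}\label{ex:price}
Let prices lie in $[\underline p,\overline p]$, and let the unit cost be $c_0\in[0,\underline p)$. Let the mean demand be $f(x,p)^\top\theta^\star$, with $f(x,\cdot)$ bounded in $C^2$ uniformly in $x$. Suppose that the profit $\Pi=(p-c_0)f^\top\theta^\star$ has its maximizer $p^\star(x)$ in a known compact interval $J\subset(\underline p,\overline p)$, and that $\partial_p\Pi\cdot(p^\star-p)\ge c(p-p^\star)^2$. The last condition holds for linear demand with uniformly negative slope.

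Choose a smooth nondecreasing $\sfp:\sR\to[\underline p,\overline p]$ that is the identity near $J$ and has a compactly supported derivative. Let the action $a\in\sR$ post the price $\sfp(a)$, and set
\[
\psi=f(x,\sfp(a)),\qquad g=\sfp(a)-c_0,\qquad r_0=-\operatorname{dist}(a,J)^2 .
\]
The two terms of $\partial_a\bar r_{\theta^\star}=\sfp'\,\partial_p\Pi+r_0'$ never have opposite signs. The first has size at least $c|a-p^\star|$ near $J$, and the second has this size elsewhere. Hence (H.\ref{H:smooth}) and (H.\ref{H:PL}) hold for every $J$-valued $\phi_0$. The lost profit is at most $\Reg(T)$.
\end{Example}

\subsection{Policy gradient without exploration and its regret}

\begin{Algorithm}\label{alg}
The inputs are a measurable policy $\phi_0:\cX\to\cA$, learning rates $\eta_t>0$ and error levels $\varsigma_t\ge0$. For $t=1,2,\dots$:
\begin{enumerate}
\item Observe $x_t$, play $a_t=\phi_{t-1}(x_t)$ and observe $y_t$.
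\item Compute $V_t=I+\sum_{s\le t}\psi_s\psi_s^\top$ and $\hat\theta_t=V_t^{-1}\sum_{s\le t}\psi_sy_s$.
\item Set $\theta_t=\hat\theta_t+\varsigma_t\zeta_t$, with an independent $\zeta_t$ uniform on the unit ball of $\sR^d$.
\item Set $\phi_t=\phi_{t-1}+\eta_t(\nabla_a\bar r_{\theta_t})(\cdot,\phi_{t-1}(\cdot))$.
\end{enumerate}
\end{Algorithm}

For $\varsigma_t\equiv0$ this is \cite[Algorithm 1]{STZ} with $\epsilon_t\equiv0$. We use the learning rates
\begin{equation}\label{eq:rate}
\eta_t=\frac{\eta}{t+t_0}\quad(t\ge0),\qquad\eta>\frac1{4\gamma},\quad t_0\ge1 .
\end{equation}

\begin{Theorem}\label{thm:general}
Assume (H.\ref{H:smooth}) and (H.\ref{H:PL}). Let the $\xi_t$ be i.i.d., bounded, centred, of positive variance, and independent of the features. Run Algorithm \ref{alg} with \eqref{eq:rate} and $\varsigma_t=\varsigma t^{-k}$, where $\varsigma>0$ and $k\ge1$ are arbitrary. Then for every $\varepsilon>0$ there is $C_\varepsilon$ such that
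\[
\sE[\Reg(T)]\le C_\varepsilon T^{1/2+\varepsilon}\qquad\text{for all }T\in\sN .
\]
\end{Theorem}

The proof is in Section \ref{sec:general}. The algorithm depends on neither $\varepsilon$ nor $T$. The next result needs no randomization and allows, for instance, purchase indicators whose success probabilities stay away from $0$ and $1$.

\begin{Theorem}\label{thm:scalar}
Assume (H.\ref{H:smooth}) and (H.\ref{H:PL}), with $\cX$ a single point and $\cA=\sR$. Let the $\xi_t$ be uniformly bounded, with $\sE[\xi_t|\cF_{t-1}]=0$ and $\sE[\xi_t^2|\cF_{t-1}]=v(a_t)$, where $v$ is bounded and Lipschitz and $\inf v>0$. Suppose that the first action satisfies
\begin{equation}\label{eq:start}
(g\psi)'(a_1)^\top\psi(a_1)\ne0 .
\end{equation}
Run Algorithm \ref{alg} with $\varsigma_t\equiv0$ and \eqref{eq:rate}, where $t_0\ge C_0\eta^2$ for a constant $C_0$ determined by $r_0,g,\psi$ and a bound on the responses. Then
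\[
\sE[\Reg(T)]\le C\sqrt T\,\ln^{9/2}T\qquad\text{for all }T\ge2 .
\]
\end{Theorem}

The proof is in Section \ref{sec:scalar}. For linear demand in Example \ref{ex:price} we have $f=(1,p)$, and the expression in \eqref{eq:start} is $1+a_1(2a_1-c_0)>0$. Every initial price in $J$ is therefore allowed.

The last result shows that the learning comes from the decay of $\eta_t$. The perturbation alone does not produce it.

\begin{Theorem}\label{thm:constant}
For every $\bar\eta\in(0,1/2]$ there are $\varsigma_*>0$ and an instance, with a first action, that satisfy the model assumptions of Theorems \ref{thm:general} and \ref{thm:scalar} and have the following property. If $\eta_t\equiv\bar\eta$ and $0\le\varsigma_t\le\varsigma_*t^{-3}$, then $\sE[\Reg(T)]\ge cT$ for all $T$.
\end{Theorem}

The proof is in Section \ref{sec:constant}.

\begin{Remark}
Some form of symmetry breaking is necessary. In the instance of Section \ref{sec:constant} with $a_1=0$ and $\varsigma_t\equiv0$, the action stays at the suboptimal point $0$ for all learning rates. The threshold in \eqref{eq:rate} cannot be lowered: for $\psi\equiv0$, $r_0=-\gamma a^2/2$, $a_1\neq0$ and $\gamma\eta<1/4$, the regret has order $T^{1-2\gamma\eta}$.

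Our results do not cover the nonlinear link functions of \cite{STZ}, and Theorem \ref{thm:general} does not cover binary responses. We do not track the dependence of the constants on $d$.
\end{Remark}

\section{Proofs of main results}

\subsection{Reduction to a bound on the total instability}

Fix a horizon $T$, which may be assumed large, and put $V_0=I$. For $t\ge0$ define
\begin{gather*}
D_t(x)=\Big(\sup_a\bar r_{\theta^\star}(x,a)-\bar r_{\theta^\star}(x,\phi_t(x))\Big)^{1/2},\qquad
m_t(x)=|G(x,\phi_t(x))V_t^{-1/2}|,\\
\ell_t(x)=|V_t^{-1/2}\psi(x,\phi_t(x))|^2,\qquad
\lambda_t=\big(\eta_t\|m_t\|_4^2\big)^{2/3},\qquad B=\sum_{t=0}^{T-1}\lambda_t .
\end{gather*}
The functions $m_t$ and $\ell_t$ are uniformly bounded. Since $\det V_{t+1}=(1+\ell_t(x_{t+1}))\det V_t$,
\begin{equation}\label{eq:det}
\sum_{t<2T}\ell_t(x_{t+1})\le C\ln\det V_{2T}\le C\ln T .
\end{equation}
By \cite[Theorem 2]{APS}, if the noise is conditionally $R$-sub-Gaussian, then with probability at least $1-p$ we have $|\hat\theta_t-\theta^\star|_{V_t}\le R(\ln\det V_t+2\ln(1/p))^{1/2}+|\theta^\star|$ for all $t$. We can thus fix $\beta=C\sqrt{\ln T}$ such that
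\[
\cE=\big\{|\hat\theta_t-\theta^\star|_{V_t}\le\beta\text{ for all }t\le2T\big\}
\]
has probability at least $1-T^{-3}$, and such that $\varsigma_t\|V_t\|^{1/2}\le\beta$ for all $t$.

\begin{Lemma}\label{lem:average}
In the setting of Theorem \ref{thm:general} or \ref{thm:scalar}, on $\cE$,
\begin{equation}\label{eq:D}
\|D_t\|_4\le C\eta_t^{1/4}(1+\beta B^{3/4}),\qquad0\le t\le T .
\end{equation}
If $b\ge1$ and $\sP(B>b)\le CT^{-2}$, then $\sE[\Reg(T)]\le Cb^{3/2}\sqrt T\ln T$.
\end{Lemma}

\begin{proof}
Fix $x$. Let $f=\sup\bar r_{\theta^\star}(x,\cdot)-\bar r_{\theta^\star}(x,\cdot)$, and let $L$ be a Lipschitz constant of $\nabla f$ valid for all $x$. Then $2\gamma f\le|\nabla f|^2\le2Lf$. Hence $\sqrt f$ is $\sqrt{L/2}$-Lipschitz, and $f(a-s\nabla f(a))\le(1-2\gamma s+L^2s^2)f(a)$ for $s\ge0$. It follows that
\begin{equation}\label{eq:Drec}
D_{t+1}\le e^{-\gamma\eta_{t+1}+L^2\eta_{t+1}^2/2}D_t+C\eta_t\,|G(\cdot,\phi_t)(\theta_{t+1}-\theta^\star)| .
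\end{equation}
On $\cE$ the last norm is at most $2\beta m_t$. Since $\eta_s\|m_s\|_4=\eta_s^{1/2}\lambda_s^{3/4}$,
\[
\|D_t\|_4\le C\eta_t^{\gamma\eta}+C\beta\sum_{s<t}(\eta_t/\eta_s)^{\gamma\eta}\eta_s^{1/2}\lambda_s^{3/4}.
\]
As $4\gamma\eta>1$, we have $\sum_{s<t}(\eta_t/\eta_s)^{4\gamma\eta}\eta_s^2\le C\eta_t$. H\"older's inequality gives \eqref{eq:D}.

On every sample path $|\hat\theta_t|^2\le\sum_{s\le t}y_s^2\le Ct$, so \eqref{eq:Drec} gives $D_t^2\le C(t+1)$. Events of probability $O(T^{-2})$ therefore contribute $O(1)$ to $\sE[\Reg(T)]=\sum_{t<T}\sE\|D_t\|_2^2$. On $\cE\cap\{B\le b\}$ we use \eqref{eq:D}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}\label{sec:general}

For $s\in\sR$ and a symmetric $d\times d$ matrix $M$, define maps of $(q,w)\in\sR^{2d}$ by
\[
\sfA_s(q,w)=(q+sw,w),\qquad\sfB_M(q,w)=(q,w+Mq).
\]
The following lemma is proved in Section \ref{sec:product}.

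\begin{Lemma}\label{lem:product}
Fix $d$, a number $c_*\in(0,1)$, and the noise law of Theorem \ref{thm:general}. There are $\varepsilon_0,\Gamma_0>0$, and for each $\varepsilon'>0$ an integer $n_0$, with the following property. Let $\lambda\le\varepsilon_0$ with $1/\lambda\in\sN$. Let $P_1,P_2,\dots$ be i.i.d.\ positive semidefinite $d\times d$ matrices, independent of $(\xi_t)$, with
\[
|P_1|\le\varepsilon_0,\qquad c_*\lambda\le\sE|P_1|^2\le\lambda/c_* .
\]
Put $\Phi(t,s)=\sfA_\lambda\sfB_{\xi_tP_t}\cdots\sfA_\lambda\sfB_{\xi_{s+1}P_{s+1}}$. For every $n\ge n_0$ there are a number $\Gamma\ge\Gamma_0$ and an integer $N'\in[n/\lambda,2n/\lambda]$ such that, with probability at least $e^{-\varepsilon'n}$,
\begin{equation}\label{eq:product}
\|\Phi(N',0)\|\ge e^{\Gamma\lambda N'-\varepsilon'n}
\quad\text{and}\quad
\|\Phi(t,s)\|\le e^{\Gamma\lambda(t-s)+\varepsilon'n}\quad(0\le s\le t\le N').
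\end{equation}
\end{Lemma}

Fix $\varepsilon\in(0,1)$ and put $\delta=T^{-\varepsilon}$ and $\bar\ell_t=\int\ell_t\,\d\mu$. All estimates below are for $T$ large depending on $\varepsilon$, so positive powers of $\delta$ absorb powers of $\ln T$. Call a time $u<T$ \emph{unstable} if
\begin{equation}\label{eq:unstable}
\|m_u\|_4\ge\max\big\{\delta^{1/2}\|D_u\|_4,\ \delta^{-1}(\eta_u+\bar\ell_u)^{1/4}\big\}.
\end{equation}
In that case $\eta_u\le C\delta^4$ and $\delta^{-4/3}\eta_u\le\lambda_u\le C\delta^{8/3}$. To an unstable time we attach the $\cF_u$-measurable objects
\begin{gather*}
\lambda=1/\lceil1/\lambda_u\rceil,\qquad\bar\eta=\eta_{u+1},\qquad\bar m=\|m_u\|_4,\qquad W=V_u^{-1/2},\\
K(x)=G(x,\phi_u(x))W,\qquad P(x)=\frac{\bar\eta}{\lambda}\,\frac{K(x)^*K(x)}{g(x,\phi_u(x))}.
\end{gather*}
Then $|P|\le C\delta^{4/3}$ and $\int|P|^2\d\mu\asymp\bar\eta^2\bar m^4/\lambda^2\asymp\lambda$. So Lemma \ref{lem:product} applies to the matrices $P(x_t)$, $t>u$, with $c_*$ and $\Gamma_0$ depending only on the instance. Put
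\[
n=\lceil(k+8)\Gamma_0^{-1}\ln T\rceil,\qquad N=2n/\lambda+1 .
\]
We have
\begin{equation}\label{eq:sizes}
\eta_uN\le\delta,\qquad N\le T,\qquad\bar\eta^2N^3\bar m^4\le Cn^3 .
\end{equation}
The \emph{window} of $u$ consists of the rounds $u+1,\dots,u+N$. Call it \emph{quiet} if
\begin{equation}\label{eq:quiet}
\sum_{s=u+1}^{t}|W\psi_s|^2\le\delta\quad\text{and}\quad|\hat\theta_t-\theta^\star|_{V_t}\le\beta
\end{equation}
for every $t$ in the window.

The policy moves little during a window. Let $\rho=\delta(D_u+\beta m_u)+\sqrt{\ell_u}$. If $|\theta-\theta^\star|_{V_u}\le3\beta$, then $\nabla_a\bar r_\theta(x,\cdot)$ is $C\beta$-Lipschitz, and its norm at $\phi_u(x)$ is at most $C(D_u+\beta m_u)(x)$. Suppose that $\theta_{u+1},\dots,\theta_t$ all satisfy this bound, with $t\le u+N$. Gronwall's inequality, \eqref{eq:sizes} and \eqref{eq:unstable} then give
\begin{equation}\label{eq:move}
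|\phi_t(x)-\phi_u(x)|\le C\rho(x)\quad\text{for all }x,\qquad\|\rho\|_4\le2\delta^{1/2}\bar m .
\end{equation}

\begin{Proposition}\label{prop:escape}
If $u$ is unstable, the conditional probability given $\cF_u$ that its window is not quiet is at least $\delta$.
\end{Proposition}

\begin{proof}
All probabilities are conditional on $\cF_u$.

\emph{Step 1: coupled runs.} Let $\sigma=T^{-k-4}$. For each standard basis vector $e_i$ of $\sR^{2d}$, write $\sigma e_i=(q^0,w^0)$ and construct a second run, marked by primes. It starts from the same state at time $u$ and uses the same $x_t,\xi_t,\zeta_t$, but its gradient steps use
\[
\theta_t'=\hat\theta_t'+\varsigma_t\zeta_t-
\begin{cases}Wq^0/\lambda,&t=u+1,\\ Ww^0,&u+2\le t\le u+N.\end{cases}
\]
Since $1/\lambda\le CT$ and $\varsigma_t\ge\varsigma(2T)^{-k}$, this amounts to translating each $\zeta_t$ by a fixed vector of length $O(T^{-3})$. The laws of the two runs therefore differ by $O(T^{-2})$ in total variation.

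Let $\Delta_t=\phi_t-\phi_t'$, $\vartheta_t=W^{-1}(\theta_t-\theta_t')$ and $p_t=W(\psi_t-\psi_t')$. For $t$ in the window define
\[
w_t=w^0+\sum_{s=u+2}^t\xi_sp_s,\qquad q_t=q^0+\lambda\sum_{s=u+2}^tw_s,\qquad S_t=\max_{u<s\le t}|(q_s,w_s)| .
\]
On every path $\sigma\le S_t\le CT^2$. Both runs play the same action in round $u+1$, so $p_{u+1}=0$ and $\Delta_{u+1}=(\bar\eta/\lambda)Kq^0$.

Put $h=m_u+\rho$, so that $\|h\|_4\le2\bar m$. Call $t$ \emph{good} if both runs satisfy \eqref{eq:quiet} at all times in $(u,t]$, and
\begin{equation}\label{eq:hsum}
\sum_{s=u+1}^th(x_s)^4\le\delta^{-1/6}N\bar m^4 .
\end{equation}
By Markov's inequality, \eqref{eq:hsum} holds throughout the window outside an event of probability $C\delta^{1/6}$.

\emph{Step 2: linearization.} Let $t\ge u+2$ be good. Both runs then obey \eqref{eq:move} up to time $t$. Subtracting the two policy updates gives
\begin{equation}\label{eq:Delta}
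\Delta_t-\Delta_{t-1}=\eta_t(K+O(\rho))\vartheta_t+O(\beta\eta_t|\Delta_{t-1}|).
\end{equation}
By the product rule, the derivative of $W\psi(x,\cdot)$ at $\phi_u(x)$ equals $K(x)^*/g(x,\phi_u(x))+O(\sqrt{\ell_u(x)})$. Hence, for $u+2\le s\le t+1$,
\begin{equation}\label{eq:p}
p_s=\Big(\frac{K(x_s)^*}{g(x_s,\phi_u(x_s))}+O(\rho(x_s))\Big)\Delta_{s-1}(x_s).
\end{equation}
Let $\vartheta_t^*=\max\{\sigma,|\vartheta_{u+2}|,\dots,|\vartheta_t|\}$. From \eqref{eq:Delta}, \eqref{eq:p}, \eqref{eq:hsum} and \eqref{eq:sizes},
\begin{equation}\label{eq:crude}
|\Delta_t|\le C\bar\eta Nh\,\vartheta_t^*,\qquad
\Big(\sum_{s=u+2}^t|p_s|^2\Big)^{1/2}\le Cn^{3/2}\delta^{-1/12}\vartheta_t^* .
\end{equation}
Each run satisfies $V_t(\hat\theta_t-\theta^\star)=\sum_{s\le t}\psi_s\xi_s-\theta^\star$. Subtracting these identities yields
\[
(WV_tW)(\vartheta_t-w^0)=w_t-w^0-W(V_t-V_t')W\cdot W^{-1}(\hat\theta_t'-\theta^\star).
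\]
By \eqref{eq:quiet} and the Cauchy--Schwarz inequality,
\[
I\preceq WV_tW\preceq(1+\delta)I,\qquad\|W(V_t-V_t')W\|\le2\sqrt\delta\,\Big(\sum_{s=u+2}^t|p_s|^2\Big)^{1/2},
\]
and $|W^{-1}(\hat\theta_t'-\theta^\star)|\le\beta$. Thus $|\vartheta_t-w_t|\le2\delta S_t+C\beta n^{3/2}\delta^{5/12}\vartheta_t^*$. The same holds at earlier times, so
\[
\vartheta_t^*\le2S_t,\qquad|\vartheta_t-w_t|\le\delta^{1/3}S_t .
\]
In the window, $\eta_s=\bar\eta(1+O(\delta))$. Summing \eqref{eq:Delta} now gives
\[
|\Delta_t-(\bar\eta/\lambda)Kq_t|\le C\bar\eta N(\rho+\delta^{1/3}h)S_t .
\]
This also holds for $t=u+1$. Put $\iota_{t+1}=p_{t+1}-P(x_{t+1})q_t$. By \eqref{eq:p}, for every good $t\in(u,u+N)$,
\begin{equation}\label{eq:iota}
|\iota_{t+1}|\le f(x_{t+1})S_t,\qquad f\coloneqq C\bar\eta Nh(\rho+\delta^{1/3}h),\qquad N\|f\|_2^2\le Cn^3\delta^{2/3}.
\end{equation}

\emph{Step 3: the remainder.} Let $R_t=\sum_{s=u+2}^t\xi_s\iota_s1_{\{s-1\text{ good}\}}$. For an integer $j$, let $R^j_t$ be the same sum with the extra factor $1_{\{S_{s-1}\le2^j\}}$. This is a martingale, and \eqref{eq:iota} and Doob's inequality give
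\[
\sP\Big(\max_t|R_t^j|>\delta^{1/4}2^{j-1}\Big)\le Cn^3\delta^{1/6}.
\]
If $2^{j-1}<S_t\le2^j$, then $R_t=R_t^j$. Only $O(\ln T)$ values of $j$ can occur. Outside an event of probability $\delta^{1/7}$, we therefore have \eqref{eq:hsum} and $|R_t|\le\delta^{1/4}S_t$ throughout the window, for all $2d$ coupled runs.

\emph{Step 4: growth.} Choose $\varepsilon'$, independent of $T$, so that $\Lambda\coloneqq e^{\varepsilon'n}\le\delta^{-1/20}$. Shift the time origin to $u+1$. With probability at least $\delta^{1/20}-\delta^{1/7}$, both \eqref{eq:product} and the conclusion of Step 3 hold. Suppose that on this event all $2d+1$ runs are quiet. For each coupled run, $X_t=(q_t,w_t-R_t)$ then satisfies $X_0=\sigma e_i$ and
\[
X_t=\sfA_\lambda\sfB_{\xi_tP(x_t)}X_{t-1}+\lambda(R_t,0),\qquad|R_t|\le2\delta^{1/4}\max_{s\le t}|X_s| .
\]
Let $Y=\max_{t\le N'}e^{-\Gamma\lambda t}|X_t|$. Variation of constants and \eqref{eq:product} give
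\[
|X_t-\sigma\Phi(t,0)e_i|\le4n\Lambda\delta^{1/4}e^{\Gamma\lambda t}Y,\qquad t\le N' .
\]
In particular $Y\le2\Lambda\sigma$. For some $i$ we have $|\Phi(N',0)e_i|\ge(2d)^{-1/2}\Lambda^{-1}e^{\Gamma\lambda N'}$. Since $n\Lambda^3\delta^{1/4}\to0$, this $i$ satisfies
\[
|X_{N'}|\ge c\,\sigma\Lambda^{-1}e^{\Gamma_0n}\ge cT^3 .
\]
This contradicts $S_t\le CT^2$, so at least one run is not quiet. By Step 1,
\[
(2d+1)\big(\sP(\text{not quiet})+CT^{-2}\big)\ge\delta^{1/20}-\delta^{1/7},
\]
which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
The variables $\ell_t(x_{t+1})$ are nonnegative and bounded, with conditional means $\bar\ell_t$. By Freedman's inequality and \eqref{eq:det}, $\sum_{t<T}\bar\ell_t\le C\ln T$ with probability at least $1-T^{-3}$. If $t$ is not unstable, then \eqref{eq:D} gives, on $\cE$,
\[
\lambda_t\le C\delta^{2/3}\eta_t(1+\beta^{4/3}B)+\delta^{-4/3}(\eta_t+\bar\ell_t).
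\]
These times contribute at most $B/2+C\delta^{-4/3}\ln T$ to $B$.

Let $u_1$ be the first unstable time. Given $u_j$ with window length $N_j$, let $u_{j+1}$ be the first unstable time not earlier than $u_j+N_j$. The intervals $[u_j,u_j+N_j)$ cover all unstable times. On $\cE$, \eqref{eq:move} gives $\|m_t\|_4\le2\|m_{u_j}\|_4$ on the $j$th interval. Each interval thus contributes at most $Cn$ to $B$.

On $\cE$, a window that is not quiet multiplies $\det V$ by at least $1+\delta$. By \eqref{eq:det} there are at most $C\delta^{-1}\ln T$ such windows. Proposition \ref{prop:escape} and the Chernoff bound then show that, with probability at least $1-2T^{-3}$, there are at most $C\delta^{-2}\ln T$ windows in total.

Hence $B\le C\delta^{-2}\ln^2T$ with probability $1-O(T^{-3})$. Lemma \ref{lem:average} gives $\sE[\Reg(T)]\le CT^{1/2+3\varepsilon}\ln^4T$, and $\varepsilon$ was arbitrary.
\end{proof}

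\subsection{Proof of Theorem \ref{thm:scalar}}\label{sec:scalar}

With one price, two statistics of the run satisfy an exact linear recursion, and no coupling is needed. We use the following Lyapunov function, constructed in Section \ref{sec:F}.

\begin{Lemma}\label{lem:F}
There are $\Gamma_1>0$ and a smooth function $F$ of $X=(q,z)\in\sR^2\setminus\{0\}$ such that
\[
F(sX)=F(X)+\ln s\quad(s>0),\qquad z\,\partial_qF+\tfrac12q^2\,\partial_z^2F=\Gamma_1 .
\]
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
We drop $x$ from the notation and view $G=(g\psi)'$ as a vector. Note that $\phi_t=a_{t+1}$ and $\theta_t=\hat\theta_t$.

\emph{Step 1: an exact recursion.} Define
\begin{gather*}
z_t=\bar r_{\theta_t}'(a_t),\qquad\chi_t(a)=G(a)^\top V_t^{-1}\psi(a),\qquad\kappa_t=\chi_t(a_t),\\
e_t=\psi_{t+1}^\top(\theta^\star-\theta_t),\qquad d_t=|a_{t+1}-a_t| .
\end{gather*}
We have $a_{t+1}-a_t=\eta_tz_t$ and $\theta_{t+1}-\theta_t=V_{t+1}^{-1}\psi_{t+1}(\xi_{t+1}+e_t)$. Also $V_{t+1}^{-1}\psi_{t+1}=V_t^{-1}\psi_{t+1}/(1+\ell_t)$. Therefore
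\begin{equation}\label{eq:exact}
\kappa_{t+1}=\frac{\kappa_t+\eta_ts_tz_t}{1+\ell_t},\qquad
z_{t+1}=(1+\eta_th_t)z_t+\kappa_{t+1}(\xi_{t+1}+e_t).
\end{equation}
Here $s_t$ and $h_t$ are the difference quotients of $\chi_t$ and $\bar r'_{\theta_t}$ between $a_t$ and $a_{t+1}$. If $z_t=0$, we take $s_t=\chi_t'(a_t)$ and $h_t=0$. The variables $s_t,h_t,\ell_t,e_t$ are $\cF_t$-measurable.

We have $|h_t|\le C(1+|\theta_t|)\le C\sqrt t$, so a suitable $C_0$ ensures $\eta_t|h_t|\le1/2$. The linear map $(\kappa_t,z_t)\mapsto(\kappa_{t+1},z_{t+1})$ then has determinant $(1+\eta_th_t)/(1+\ell_t)\ge c$. By \eqref{eq:start}, $\kappa_1$ is a nonzero constant, so $(\kappa_t,z_t)$ never vanishes. Finally, $\psi'=(G-g'\psi)/g$ gives $\chi_t'=|V_t^{-1/2}G|^2/g+O(|V_t^{-1/2}\psi|)$, and hence
\begin{equation}\label{eq:s}
s_t=m_t^2/g(a_{t+1})+O(\sqrt{\ell_t}+d_t).
\end{equation}

\emph{Step 2: one step of the Lyapunov function.} Put
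\[
\omega_t^3=\eta_t\big(m_t^2+\eta_t^{1/2}\ln^2T\big)\frac{\sqrt{v(a_{t+1})}}{g(a_{t+1})},\qquad
b_t=\frac{\sqrt{v(a_{t+1})}}{\omega_t},\qquad
\tilde\xi_{t+1}=\frac{\xi_{t+1}}{\sqrt{v(a_{t+1})}} .
\]
Let $X_t=(q_t,z_t)=(b_t\kappa_t,z_t)$ and $\hat X_{t+1}=(b_t\kappa_{t+1},z_{t+1})$, and collect the errors in
\[
\pi_t=\eta_t\ln^{4/3}T+\ell_t+d_t+\eta_t|h_t|+\omega_t|e_t|+\omega_t^3 .
\]
As $\omega_t\ge c\,\eta_t^{1/2}\ln^{2/3}T$, \eqref{eq:s} gives $b_t\eta_ts_t=\omega_t^2+O(\pi_t)$. Suppose first that $\pi_t$ is below a small constant. Then \eqref{eq:exact} reads
\[
\hat X_{t+1}=X_t+\big(\omega_t^2z_t,\ \omega_tq_t\tilde\xi_{t+1}\big)+O(\pi_t|X_t|).
\]
The derivatives of $F$ of order $j\ge1$ are $O(|X|^{-j})$. Taylor's formula and Lemma \ref{lem:F} give
\begin{equation}\label{eq:onestep}
F(\hat X_{t+1})-F(X_t)\ge\Gamma_1\omega_t^2+M_{t+1}-C\pi_t,
\end{equation}
where
\[
M_{t+1}=\omega_tq_t\,\partial_zF(X_t)\,\tilde\xi_{t+1}+\tfrac12\omega_t^2q_t^2\,\partial_z^2F(X_t)(\tilde\xi_{t+1}^2-1).
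\]
Suppose next that $\pi_t$ exceeds that constant. The matrix taking $X_t$ to $\hat X_{t+1}$ has entries $O((1+\pi_t)^2)$ and determinant at least $c$, so $|\hat X_{t+1}|\ge c(1+\pi_t)^{-2}|X_t|$. Since $F-\ln|\cdot|$ is bounded and $\omega_t^2\le C\pi_t$, \eqref{eq:onestep} holds with $M_{t+1}=0$. As $\pi_t$ is $\cF_t$-measurable, $M_{t+1}$ is a martingale difference with $|M_{t+1}|\le C\omega_t$.

It remains to pass from the scale $b_t$ to $b_{t+1}$. Replacing $V_t$ by $V_{t+1}$ multiplies $m_t$ by a factor in $[(1+\ell_t)^{-1/2},1]$. Moving the action then changes it by $O(d_{t+1})$. Since $q\,\partial_qF$ is bounded,
\begin{equation}\label{eq:rescale}
|F(X_{t+1})-F(\hat X_{t+1})|\le C\Big|\ln\frac{b_{t+1}}{b_t}\Big|
\le C\Big(\eta_t+\ell_t+d_{t+1}+\frac{d_{t+1}}{\eta_t^{1/4}\ln T}\Big).
\end{equation}

\emph{Step 3: summation.} Let $\Omega=\sum_{t=1}^{T-1}\omega_t^2$, so that $B\le C(1+\Omega)$. By Hoeffding's lemma and Markov's inequality for the exponential supermartingale,
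\[
\sum_{t=1}^{T-1}M_{t+1}\ge-\tfrac12\Gamma_1\Omega-C\ln T
\]
with probability at least $1-T^{-3}$. Work on this event and on $\cE$. Then $|h_t|\le C\beta$ and $|e_t|\le\beta\sqrt{\ell_t}$, so \eqref{eq:det} gives $\sum\omega_t|e_t|\le C\sqrt\Omega\,\ln T$. Directly from the definition, $\sum\omega_t^3\le C\ln^2T$. Moreover $d_{t+1}\le C\eta_t(D_t+\beta m_t)$ and $m_t=\eta_t^{-1/2}\lambda_t^{3/4}$. By \eqref{eq:D} and H\"older's inequality,
\[
\sum_{t=0}^{T-1}\Big(d_{t+1}+\frac{d_{t+1}}{\eta_t^{1/4}\ln T}\Big)\le C(1+\beta B^{3/4}).
\]
Finally, $|X_T|\le C\sqrt T$ and $|X_1|\ge c/\ln T$, so $F(X_T)-F(X_1)\le C\ln T$. Summing \eqref{eq:onestep} and \eqref{eq:rescale} yields
\[
\Omega\le C\big(\ln^{7/3}T+\sqrt\Omega\,\ln T+\beta\,\Omega^{3/4}\big).
\]
Hence $B\le C\ln^{7/3}T$, and Lemma \ref{lem:average} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:constant}}\label{sec:constant}

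\begin{proof}
We use a demand curve that is known at one price, as in \cite{BR,KZ14}. Let $\cX$ be a point, $\cA=\sR$ and $d=1$. Let $\sfp$ be smooth, with $\sfp(a)=a$ for $|a|\le1/2$, $|\sfp|\le3/4$, and $\sfp'$ compactly supported with values in $[0,1]$. Set
\[
\psi=\sfp,\qquad g=1+\sfp,\qquad r_0=1-a^2,\qquad\theta^\star=1/4,
\]
and let $\xi_t=\pm\sigma$ with equal probabilities. For $|a|\le1/2$, the reward is the revenue at price $1+a$ from the demand $1-a+y_t$. One checks that $(1/6-a)\,\bar r'_{\theta^\star}(a)\ge\frac34(a-1/6)^2$ on $\sR$. Thus (H.\ref{H:smooth}) and (H.\ref{H:PL}) hold, the optimal action is $1/6$, and \eqref{eq:start} holds for $a_1\in(0,1/2)$.

Let $Y_t=(\hat\theta_t,\hat\theta_t-2a_t)$. While $Y_t$, $V_t-1$ and $\varsigma_t$ are small, the updates give
\[
Y_{t+1}=\mathsf L(\xi_{t+1})Y_t+O\big(|Y_t|^2+(V_t-1)|Y_t|+\varsigma_t\big),
\]
where $\mathsf L(\xi)(\theta,z)=(\theta,\tilde z)+\frac\xi2(\theta-\tilde z)(1,1)$ and $\tilde z=(1-2\bar\eta)z$. Let $H(\theta,z)=(\theta^2+z^2/4)^{1/4}$. This is the square root of a norm, so it is subadditive.

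On the curve $\{H=1\}$ we have $H(\mathsf L(0)Y)\le1$, with equality only at $Y=(\pm1,0)$. At these two points,
\[
H(\mathsf L(\xi)Y)=1+\xi/4-\xi^2/64+O(\xi^3).
\]
So $\xi\mapsto H(\mathsf L(\xi)Y)$ is strictly concave near $\xi=0$, for all $Y$ near these points. By compactness there are $\sigma>0$ and $\varrho<1$ with $\sE H(\mathsf L(\xi_1)Y)\le\varrho H(Y)$ for all $Y$.

Let $\tau$ be the first time that $|Y_t|>r$ or $V_t>1+r$. Fix $r$ so small that for $t<\tau$ and small $\varsigma_*$ we have $|a_t|\le1/12$ and
\[
\sE[H(Y_{t+1})|\cF_t]\le\tfrac{1+\varrho}2H(Y_t)+C\varsigma_t^{1/2}.
\]
Then $\sE\sum_{t\le\tau}H(Y_t)\le C(a_1^{1/2}+\varsigma_*^{1/2})$. Since $V_t-1\le C\sum_{s\le t}|Y_s|^2$, the sum $\sum_{t\le\tau}H(Y_t)$ is at least a positive constant on $\{\tau<\infty\}$. For small $a_1$ and $\varsigma_*$, Markov's inequality gives $\sP(\tau=\infty)\ge1/2$. On that event every round has regret at least $\frac34(1/12)^2$.
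\end{proof}

\section{Proofs of technical results}

\subsection{Proof of Lemma \ref{lem:product}}\label{sec:product}

\begin{proof}
The matrices $\Phi(t,s)$ preserve the symplectic form $[(q,w),(q',w')]=q^\top w'-w^\top q'$. In particular $\|\Phi^{-1}\|=\|\Phi\|\ge1$. Each factor differs from the identity by a matrix whose mean and second moment are $O(\lambda)$. Doob's and Gronwall's inequalities give $\sE\max_{t\le1/\lambda}\|\Phi(t,0)\|^2\le C$, and so
\begin{equation}\label{eq:moment}
\sE\max_{0\le s\le t\le1/\lambda}\ln^2\|\Phi(t,s)\|\le C .
\end{equation}
Write $\Phi_j=\Phi(j/\lambda,0)$ and $\alpha_j=\sE\ln\|\Phi_j\|$. Then $\alpha_j\le Cj$.

\emph{Step 1: there are $\varepsilon_0,\Gamma_0>0$ such that $\alpha_j\ge\Gamma_0j$ for all $j$.}
Let $\mathbb L$ be the compact manifold of Lagrangian subspaces, that is, of $d$-dimensional subspaces of $\sR^{2d}$ on which $[\cdot,\cdot]$ vanishes. It has dimension $d(d+1)/2$. Let $\nu_0$ be its normalized Riemannian volume. A symplectic matrix $\Phi$ and its inverse act on $\mathbb L$ with derivative of norm at most $\|\Phi\|\|\Phi^{-1}\|$. Hence $\KL(\Phi\nu_0\|\nu_0)\le d(d+1)\ln\|\Phi\|$.

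Let $\nu_j=\sE[\Phi_j\nu_0]$ and $I_j=\sE\KL(\Phi_j\nu_0\|\nu_j)$. The mixture $\nu_j$ minimizes this expected divergence, so $I_j\le d(d+1)\alpha_j$. Condition on the last block of $\Phi_j$. The chain rule and the invariance of $\KL$ under bijections give
\[
I_j=I_{j-1}+\sE\KL(\Phi_1\nu_{j-1}\|\nu_j).
\]
So for every $j$ there are probability measures $\nu,\nu'$ on $\mathbb L$ with
\begin{equation}\label{eq:entropy}
\sE\KL(\Phi_1\nu\|\nu')\le d(d+1)\alpha_j/j .
\end{equation}

Suppose that the claim fails. Then there is a sequence of admissible laws and indices $j$ along which $\varepsilon_0\to0$ and $\alpha_j/j\to0$. Pass to a subsequence along which $\nu$ and $\nu'$ converge weakly and the covariance operator of $\lambda^{-1/2}\xi_1P_1$ converges to some $\mathcal C$. The matrix
\[
U=\mathcal C(I)=\lim\lambda^{-1}\,\sE[\xi_1^2]\,\sE[(\tr P_1)P_1]
\]
is positive semidefinite. It is nonzero because $\tr P_1\ge|P_1|$.

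Let $Z$ be a Brownian motion in the symmetric matrices with covariance $\mathcal C$. The jumps of the Markov chain $\Phi(\cdot,0)$ tend to zero locally uniformly. Its drift and covariance, divided by $\lambda$, converge locally uniformly to those of the linear equation
\[
\d q=w\,\d s,\qquad\d w=(\d Z)\,q .
\]
By the diffusion approximation theorem \cite[Section 11.2]{SV}, $\Phi_1$ converges in law to the time-one flow $\Psi$ of this equation. By \eqref{eq:entropy}, Pinsker's inequality and continuity, the limit measures satisfy $\Phi\nu=\nu'$ for every $\Phi$ in the support of $\Psi$.

The substitution $w=\tilde w+Zq$ turns the equation into $\dot q=\tilde w+Zq$, $\dot{\tilde w}=-Z(\tilde w+Zq)$. Thus $\Psi$ is continuous under bounded pointwise convergence of the path $Z$. The support of $Z$ contains $f(\cdot)U$ for every continuous real $f$ with $f(0)=0$. Letting $f$ tend to $0$, to $1_{(0,1]}$ and to $1_{\{1\}}$ shows that the support of $\Psi$ contains $\sfA_1$, $\sfA_1\sfB_U$ and $\sfB_U\sfA_1$. Therefore $\nu$ is invariant under
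\[
\mathsf U_s=\sfA_{-s}\sfB_U\sfA_s,\qquad s\in\{0,1\}.
\]
Since $\mathsf U_s^{\,i}=I+i(\mathsf U_s-I)$, the Pl\"ucker coordinates along an orbit are polynomials in $i$. Every orbit in $\mathbb L$ thus converges. By Poincar\'e recurrence, $\nu$-almost every subspace is fixed by both $\mathsf U_0$ and $\mathsf U_1$.

Let $\mathcal L$ be such a subspace. For $X=(q,w)\in\mathcal L$ and $s\in\{0,1\}$,
\[
0=[X,\mathsf U_sX]=(q+sw)^\top U(q+sw).
\]
Hence $\mathcal L\subset\ker U\times\ker U$. As $\mathcal L$ equals its own symplectic complement, it contains $\operatorname{ran}U\times\operatorname{ran}U$. These two inclusions force $U=0$, a contradiction.

\emph{Step 2: a good block length.} Put $\sfd=4d^2$ and $\tau=\varepsilon'/(20\sfd)$. Let $J$ be a large integer depending on $\tau$. Since $0\le\alpha_j/j\le C$, some $l=(\sfd J)^i$ with $0\le i\le C/\tau$ satisfies
\[
\frac{\alpha_{\sfd Jl}}{\sfd Jl}\ge\frac{\alpha_l}{l}-\tau .
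\]
Set $\Gamma=\alpha_l/l\ge\Gamma_0$ and $b=Jl$. Note that $b$ is bounded uniformly over the admissible laws. Let $E_i$ be the event that
\[
\ln\|\Phi(t,s)\|\le\Gamma\lambda(t-s)+\tau b\qquad\text{whenever }(i-1)b\le\lambda s\le\lambda t\le ib .
\]
Split this range into $J$ pieces of length $l$. The logarithmic norms of the products over the pieces are i.i.d.\ with mean $\Gamma l$. By \eqref{eq:moment}, they and their maxima over subintervals of a piece have second moments at most $Cl^2$. Submultiplicativity and the inequalities of Kolmogorov and Chebyshev give $\sP(E_i^c)\le C/(\tau^2J)$.

Write $E^j=E_1\cap\dots\cap E_j$. Since $\sE\ln^2\|\Phi_{\sfd b}\|\le C(\sfd b)^2$, for large $J$ we have $\sP(E^{\sfd})\ge1/2$ and $\sE[\ln\|\Phi_{\sfd b}\|;E^{\sfd}]\ge(\Gamma-2\tau)\sfd b$. Jensen's inequality, conditional on $E^{\sfd}$, yields
\begin{equation}\label{eq:jensen}
\sE\big[\|\Phi_{\sfd b}\|^2;E^{\sfd}\big]\ge\tfrac12e^{2(\Gamma-2\tau)\sfd b}.
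\end{equation}

\emph{Step 3: many blocks.} On the $\sfd$-dimensional space of $2d\times2d$ matrices define $\cT(\Sigma)=\sE[\Phi_b\Sigma\Phi_b^\top;E_1]$. By independence, $\cT^j(\Sigma)=\sE[\Phi_{jb}\Sigma\Phi_{jb}^\top;E^j]$. Taking $\Sigma=I$ for the lower bound, we get
\[
c\,\sE[\|\Phi_{jb}\|^2;E^j]\le\|\cT^j\|\le\sE[\|\Phi_{jb}\|^2;E^j].
\]
Let $\varrho$ be the spectral radius of $\cT$. The Cayley--Hamilton theorem gives $\|\cT^{\sfd}\|\le2^{\sfd}\varrho\|\cT\|^{\sfd-1}$. Together with \eqref{eq:jensen} and $\|\cT\|\le e^{2(\Gamma+\tau)b}$, this shows that for large $J$,
\[
\varrho\ge c\,e^{2(\Gamma-(3\sfd-1)\tau)b}\ge e^{2(\Gamma-3\sfd\tau)b}.
\]
For $n\ge b$ let $j=\lceil n/b\rceil$ and $N'=jb/\lambda$, so that $n\le\lambda N'\le2n$. The variable $\|\Phi_{jb}\|^21_{E^j}$ is at most $e^{2(\Gamma+\tau)jb}$. Its mean is at least $\varrho^j\ge e^{2(\Gamma-3\sfd\tau)jb}$. It therefore exceeds half of the last quantity with probability at least $\frac12e^{-16\sfd\tau n}$. On $E^j$ we also have $\ln\|\Phi(t,s)\|\le\Gamma\lambda(t-s)+2\tau n$ for all $s\le t\le N'$. By the choice of $\tau$, these bounds prove the lemma for large $n$.
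\end{proof}

\subsection{Proof of Lemma \ref{lem:F}}\label{sec:F}

\begin{proof}
We solve the Poisson equation for the Riccati variable $w=z/q$, whose stationary law is classical \cite{Hal}. For $\Gamma\in\sR$ let
\[
f(w)=2\int_0^\infty(w+s-\Gamma)E(w,s)\,\d s,\qquad
E(w,s)=e^{-\frac23((w+s)^3-w^3)}=e^{-2s(w+s/2)^2-s^3/6}.
\]
The first form of $E$ gives $f(w)=2e^{2w^3/3}\int_w^\infty(y-\Gamma)e^{-2y^3/3}\,\d y$, and so
\begin{equation}\label{eq:ode}
w-w^2f(w)+\tfrac12f'(w)=\Gamma .
\end{equation}
For $y\ne0$, the substitution $s=uy^2$ gives
\[
f(1/y)=2\int_0^\infty(y+uy^4-\Gamma y^2)\,e^{-2u(1+uy^3+u^2y^6/3)}\,\d u .
\]
The exponent is at most $-u/2$, so the right-hand side is smooth on all of $\sR$. It has value $0$ and derivative $1$ at $y=0$. Hence $f(1/y)=y+y^2\tilde f(y)$ with $\tilde f$ smooth.

It follows that $\lim_{R\to\infty}\int_{-R}^Rf$ exists. It has the form $I_1-\Gamma I_0$, where $I_0=2\iint E\in(0,\infty)$. By the second form of $E$, we have $\int_{-R}^R(w+s/2)E(w,s)\,\d w\ge0$ for all $s,R>0$. Therefore $I_1\ge\iint sE>0$. Choose $\Gamma=\Gamma_1\coloneqq I_1/I_0>0$, so that the limit vanishes, and define
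\[
F(q,z)=\ln|q|+\int_0^{z/q}f(w)\,\d w,\qquad q\ne0 .
\]
With $y=q/z$ we have $F=\ln|z|+\ln|y|+\int_0^{1/y}f$. The sum of the last two terms has derivative $-\tilde f(y)$. Its two one-sided limits at $y=0$ agree by the choice of $\Gamma_1$. So $F$ extends smoothly across $\{q=0,\ z\ne0\}$. The homogeneity is clear, and the differential equation is \eqref{eq:ode}.
\end{proof}

\end{document}
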